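# Global convergence of classical linesearch interior point methods and polynomial time approximation for monotone polynomial complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of classical linesearch interior point methods assumes bounded iterates and invertible Jacobians. We remove both assumptions for mixed complementarity problems whose map is polynomial and monotone on the underlying cone, provided that free variables are split. From every interior starting point, either the residual tends to zero or the normalized iterates accumulate only at certificates of infeasibility.

If the map has degree at most $D$ and is monotone on the whole space, more is true. Feasibility implies solvability, the solution set is a polyhedron, and small residuals obey an error bound with exponent $1/(D+1)$ in every dimension. For such maps with rational coefficients, one can decide solvability and compute a point within distance $\varepsilon$ of a solution in time polynomial in the input size, $D$ and $\log(1/\varepsilon)$. This algorithm uses the ellipsoid method and needs no a priori bound on the solutions. Examples show that the hypotheses cannot be dropped.

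*MSC:* 65K05; 90C33; 90C51; 90C60

*Keywords:* Complementarity problems; Interior point methods; Monotone polynomial maps; Error bounds; Polynomial complexity

## 1. Introduction

Let $N=m+n$, $C=\mathbb R^m\times\mathbb R^n_+$ and $G:\mathbb R^N\to\mathbb R^N$. We consider the mixed complementarity problem (MCP) of finding $x=(u,z)$, with $u=(v,s)\in C$ and $z\in\mathbb R^n_+$, such that

$$H(x)=\begin{pmatrix}F(x)\\ SZe\end{pmatrix}=0,\qquad F(x)=G(u)-Ez. \tag{1.1}$$

Here $Ez=(0,z)$, $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$, and $e$ is the vector of ones. The map $G$ is *monotone* on a set if

$$\rho(u,y):=(G(u)-G(y))^T(u-y)\ge0$$

for all $u,y$ in that set. The Karush–Kuhn–Tucker (KKT) conditions of convex programs and convex–concave games lead to maps that are monotone on $C$. When the constraints are linear, these maps are monotone on $\mathbb R^N$.

The classical linesearch interior point method of El-Bakry et al. [8] backtracks along a Newton direction until $\|H\|$ decreases and two centering conditions hold. Following Bellavia and Morini [3], we call it the CLIP method. Methods of this kind can stall away from any solution [5,23], and two types of failure are distinguished in [3]. In the first, the iterates run into the bounds. In the second, they approach an interior singular nonstationary point, at which $H'$ is singular and $\nabla\|H\|^2\ne0$.

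The piecewise linear search of [3] prevents the second type under suitable hypotheses, while the first is left open. Moreover, convergence to a solution is proved there only for bounded iterates and invertible Jacobians [3, Theorem 4.2]. This raises the question of which nonlinear problems can be guaranteed, from their data alone, to cause no failure.

For monotone problems, such guarantees are known for other algorithms [2,13,24]. A common device is a nonlinear update of $z$ that keeps $F$ on a fixed ray. The straight steps of the CLIP method lack this property, and we shall see that monotonicity alone does not make it converge.

A related gap separates linear from nonlinear monotone problems. A feasible monotone linear complementarity problem (LCP) is solvable and has a polyhedral solution set [6]. It obeys an error bound with exponent $1/2$ [16] and can be solved in polynomial time [12]. In contrast, Megiddo [18] found a feasible problem without solutions whose map is quadratic and monotone on $\mathbb R^2_+$. Existence theorems for polynomial problems typically impose conditions on the leading terms [9], and the general error bounds have exponents that are exponentially small in the dimension [14].

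More is known in optimization. A convex polynomial that is bounded below on a polyhedron attains its minimum; see [4]. Recently, Slot, Steurer and Wiedmer [21] proved that some minimizer has singly exponential norm. They deduced the first polynomial time algorithm for approximating the optimal value.

In this paper we address both questions for polynomial maps.

1. Let $G$ be polynomial and monotone on $C$, and split each free variable into two nonnegative ones. Then the CLIP method either drives $H$ to zero or yields a certificate of infeasibility in the limit (Theorem 4.1). No boundedness, rank condition or strict feasibility is assumed.

2. Let $G$ be polynomial of degree at most $D$ and monotone on $\mathbb R^N$. Then solvability is equivalent to feasibility, and also to the consistency of an explicit linear system (Theorem 5.1). The solution set is a polyhedron, and small residuals obey an error bound with exponent $1/(D+1)$ (Theorem 5.2).

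3. For the maps in item 2 with rational coefficients, solvability can be decided and a solution approximated *in distance* in polynomial time (Theorem 5.3). This extends [21] from minimization to monotone variational inequalities and convex–concave games on polyhedra, and from optimal values to solutions.

The algorithm in item 3 relies on the ellipsoid method. We prove no iteration bound for the CLIP method.

All three results come from one observation. If $G$ is polynomial and monotone on $C$, $d\in C$, and $d^TG$ is bounded above on $C$, then $d^TG$ is concave there. It is affine if $G$ is monotone everywhere. Hence the error of a Newton step has a favourable sign in exactly those directions in which the iterates could escape.

Section 2 recalls the method and Section 3 develops this observation. Sections 4 and 5 contain the main results, and Section 6 shows what fails without the hypotheses.

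### 1.1. Notations

The norm $\|\cdot\|$ is Euclidean, $y_+$ is the positive part of a vector $y$, and $F_k=F(x_k)$, $H_k=H(x_k)$. We put $C^*=\{0\}\times\mathbb R^n_+$ and

$$M(u)=\tfrac12\big(G'(u)+G'(u)^T\big).$$

Thus

$$\rho(y+h,y)=\int_0^1h^TM(y+th)h\,dt, \tag{1.2}$$

and $G$ is monotone on $C$ or on $\mathbb R^N$ if and only if $M$ is positive semidefinite there.

A point $x$ is *admissible* if $s,z\ge0$. The problem is *feasible* if $F$ vanishes at an admissible point. A *certificate* is a vector $d\in C$ such that

$$\sup_{u\in C}d^TG(u)<0.$$

Since $d^TF(x)\le d^TG(u)$, a certificate shows that $\|F\|$ is bounded away from zero on the admissible points.

## 2. Backgrounds

We recall the CLIP method from [3, Section 2], with a constant centering parameter $\gamma$. Throughout this section we assume

**(A1)** $G$ is twice continuously differentiable and monotone on $C$.

First let $m=0$. Choose $\alpha\in(0,1/2)$, $\gamma,\chi\in(0,1)$ and $s_0,z_0>0$. Put $\psi=\|H\|^2$ and

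$$\tau_1=\frac{\min(S_0z_0)}{s_0^Tz_0/n},\qquad \tau_2=\frac{s_0^Tz_0}{\|F_0\|},$$

where $\tau_2$ is any positive number if $F_0=0$. At $x=x_k$ the direction $p=(\Delta s,\Delta z)$ solves

$$G'(s)\Delta s-\Delta z=-F(x),\qquad Z\Delta s+S\Delta z=-SZe+\mu e, \tag{2.1}$$

with $\mu=\sigma_ks^Tz/n$. The trial point $x(\lambda)=x+\lambda p$ is tested by

$$\psi(x(\lambda))\le\psi(x)+\alpha\lambda\nabla\psi(x)^Tp, \tag{2.2}$$

$$\min_i s_i(\lambda)z_i(\lambda)\ge\tau_1\gamma\, s(\lambda)^Tz(\lambda)/n, \tag{2.3}$$

$$s(\lambda)^Tz(\lambda)\ge\tau_2\gamma\|F(x(\lambda))\|. \tag{2.4}$$

Let $\lambda_{k,1}$ be the largest number in $(0,1]$ such that (2.3) holds on $(0,\lambda_{k,1}]$. The steplength $\lambda_k$ is the first of the numbers $\chi^i\lambda_{k,1}$, $i=0,1,\dots$, that also satisfies (2.2) and (2.4). As in [3], we require

**(A2)** $0<\sigma_k\le\bar\sigma<1$, and $\sigma_k$ is bounded away from zero unless $H_k\to0$.

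The method stops if it reaches a solution. We count this as an instance of $H_k\to0$.

**Lemma 2.1.** *Assume* (A1), (A2) *and $m=0$. The method is well defined, and $s_k,z_k>0$ until it stops. The steplengths are bounded away from zero along any subsequence for which $\sigma_k$ is bounded away from zero and $x_k$ stays in a compact subset of $\{s>0,\ z>0\}$.*

**Proof.** For $s,z>0$, the matrix $G'(s)+S^{-1}Z$ has a positive definite symmetric part, so (2.1) has a unique solution. Since $(s^Tz)^2\le n\|SZe\|^2$,

$$-2\psi\le\nabla\psi^Tp=-2\big(\psi-\sigma_k(s^Tz)^2/n\big)\le-2(1-\bar\sigma)\psi. \tag{2.5}$$

On a compact subset of $\{s>0,\ z>0\}$ the directions are bounded. Thus, uniformly,

$$H(x(\lambda))=(1-\lambda)H(x)+\lambda\mu(0,e)+O(\lambda^2).$$

Conditions (2.3) and (2.4) hold at $\lambda=0$. Hence, up to terms $O(\lambda^2)$, conditions (2.2)–(2.4) hold with the respective margins

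$$2(1-\alpha)(1-\bar\sigma)\lambda\psi,\qquad(1-\tau_1\gamma)\lambda\mu,\qquad n\lambda\mu.$$

All three therefore hold on an interval $(0,\hat\lambda]$, and $\lambda_k\ge\chi\hat\lambda$. Along a subsequence as in the statement, $\hat\lambda$ can be chosen independently of $k$.

Since $\tau_1\gamma<1$, condition (2.3) forces all products $s_i(\lambda)z_i(\lambda)$ to be nonnegative. Also,

$$z_is_i(\lambda)+s_iz_i(\lambda)=(2-\lambda)s_iz_i+\lambda\mu>0,$$

so the accepted point is admissible. If one of its products vanishes, then (2.3) and (2.4) give $H=0$. □

Now let $m>0$. Write $v=v^+-v^-$, so that $u=T\hat s$ with $\hat s=(v^+,v^-,s)$. The matrix $T$ maps $\mathbb R_+^{2m+n}$ onto $C$. The map

$$\hat G(\hat s)=T^TG(T\hat s)$$

is monotone on this orthant and defines a problem without free variables. By the *split CLIP method* we mean the CLIP method applied to that problem. For $m=0$ it is the CLIP method itself.

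An iterate $(\hat s,\hat z)$, with $\hat z=(z^+,z^-,z)$, gives the admissible point $x=(T\hat s,z)$ of (1.1). For $i\le m$ we have $|G_i|\le\max(|G_i-z_i^+|,|G_i+z_i^-|)$. Consequently,

$$\|H(x)\|\le\|\hat H(\hat s,\hat z)\|. \tag{2.6}$$

## 3. Monotone polynomial maps

In this section $G$ is polynomial of degree at most $D$, where $D\ge1$. Put

$$b=G(0),\qquad A=G'(0),\qquad K=\{d:\ M(u)d=0\ \text{for all }u\in\mathbb R^N\},$$

and let $P$ be the orthogonal projector onto $K^\perp$.

**Lemma 3.1.**

(a) *Let $G$ be monotone on $C$, let $d\in C$, and let $d^TG$ be bounded above on $C$. Then $d\in K$ and $d^TG$ is concave on $C$.*

(b) *Let $G$ be monotone on $\mathbb R^N$. Then, for all $d\in K$ and all $u$,*

$$A^Td=-Ad,\qquad d^TG(u)=d^T(b+Au),\qquad G(u+d)=G(u)+Ad. \tag{3.1}$$

**Proof.** Let $d\in K$ and $g=d^TG$. Then $\nabla g=G'^Td=-G'd$ and $d^T\nabla g=d^TMd=0$. So $g$, and with it $\nabla g$, is constant along lines parallel to $d$. Integrating $G'd=-\nabla g$ along such a line, and then differentiating in $u$, gives

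$$G(u+td)=G(u)-t\nabla g(u),\qquad M(u+td)=M(u)-t\nabla^2g(u). \tag{3.2}$$

(a) For $u\in C$, the polynomial $t\mapsto d^TG(u+td)$ is nondecreasing and bounded above on $t\ge0$. Hence it is constant, and $d^TM(u)d=0$. As $M(u)$ is positive semidefinite, $M(u)d=0$ on $C$. This polynomial identity extends to $\mathbb R^N$, so $d\in K$. For $u\in C$, letting $t\to+\infty$ in (3.2) shows that $\nabla^2g(u)$ is negative semidefinite.

(b) Letting $t\to\pm\infty$ in (3.2) gives $\nabla^2g=0$. Hence $\nabla g\equiv A^Td=-Ad$, and (3.1) follows. □

For the rest of the section, $G$ is monotone on $\mathbb R^N$. By (3.1),

$$G(u)=G(Pu)+A(I-P)u,\qquad u^TG(u)=(Pu)^TG(Pu)+b^T(I-P)u. \tag{3.3}$$

Further, $M(u)=M(Pu)$, so (1.2) gives $\rho(u,y)=\rho(Pu,Py)$.

We need to keep track of the size of the constants. If $G$ has rational coefficients, let $L$ be the sum of $N$, $D$ and the binary length of the list of its nonzero coefficients and their monomials. A constant is *controlled* if it depends only on the problem and, for rational data, is at most $2^{q(L)}$, where the polynomial $q$ does not depend on the problem. Sums, products and $D$th powers of controlled constants are controlled. In Sections 3 and 5, the letter $c$ denotes controlled constants that may change from line to line. For example,

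$$\|G(u)\|+\|G'(u)\|\le c(1+\|u\|)^D.$$

Let $\bar G$ and $\bar M$ be the averages of $G$ and $M$ over $[-1,1]^N$. Since $M$ is positive semidefinite and polynomial, $\ker\bar M=K$. For rational data, $\bar M$ and $P$ are rational and computable in polynomial time. The product of the positive eigenvalues of $\bar M$ is, up to sign, a nonzero coefficient of its characteristic polynomial. Therefore

$$u^T\bar Mu\ge\|Pu\|^2/c. \tag{3.4}$$

We use three standard facts on the polyhedra $Q_\beta=\{y:By\le\beta\}$; see [10] and [20, Chapters 7, 8 and 10].

- **(P1)** The set of vectors $\beta$ with $Q_\beta\ne\emptyset$ is closed.
- **(P2)** If $Q_\beta\ne\emptyset$, then $\operatorname{dist}(y,Q_\beta)\le c_B\|(By-\beta)_+\|$ for all $y$.
- **(P3)** If $Q_\beta\ne\emptyset$ and a linear function is nonpositive on $Q_0$, then it attains its maximum over $Q_\beta$ at a point of norm at most $c_B\|\beta\|$.

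Here $c_B$ depends only on $B$, and $\beta$ may be any real vector. For rational $B$, Cramer's rule bounds $\log c_B$ by a polynomial in the binary length of $B$. Our matrices $B$ will be built from $A$, $b$, $E$ and $P$, so $c_B$ will be controlled.

We also use two facts on a polynomial $\phi$ of degree at most $\ell$, $\ell\ge1$, that is nonnegative on $[0,1]$:

$$\int_0^1\phi\ge\frac1{4\ell^2}\max_{[0,1]}\phi,\qquad |\phi(t)|\le(4t)^\ell\max_{[0,1]}\phi\quad(t\ge1). \tag{3.5}$$

The first follows from Markov's inequality $|\phi'|\le2\ell^2\max_{[0,1]}\phi$ on $[0,1]$. The second follows from the extremal growth of the Chebyshev polynomials [19].

Together with (3.3), the next lemma is a monotone counterpart of the structure theorem for convex polynomials in [21]. Its first step adapts an inequality of Ahmadi, Chaudhry and Zhang [1]. The proof in [21] applies that inequality at a point where a Hessian is definite. Here we average instead, so no such point is needed.

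**Lemma 3.2.** *Let $G$ be monotone on $\mathbb R^N$. For all $u,y\in\mathbb R^N$,*

$$\rho(u,y)\ge\|Pu\|^2/c-c(1+\|y\|)^{2D}.$$

**Proof.** By (1.2) and (3.5), for every $w$,

$$\rho(u,w)\ge\frac{(u-w)^TM(w)(u-w)}{4D^2}\ge\frac{u^TM(w)u}{8D^2}-\frac{w^TM(w)w}{4D^2}.$$

Average over $w\in[-1,1]^N$. The mean of $w$ is zero, so (3.4) yields a controlled $c_1$ with

$$u^T(G(u)-\bar G)\ge\|Pu\|^2/c_1-c_1.$$

Adding $\rho(u,2y)\ge0$ and rearranging, we get

$$2\rho(u,y)\ge\|Pu\|^2/c_1-c_1+a^Tu-2y^T(G(2y)-G(y)),$$

where $a=\bar G+G(2y)-2G(y)$. For $d\in K$ the function $d^TG$ is affine, so $d^Ta=0$. Hence

$$a^Tu=a^TPu\ge-\|Pu\|^2/(2c_1)-c_1\|a\|^2/2.$$

Both $\|a\|^2$ and $|y^T(G(2y)-G(y))|$ are at most $c(1+\|y\|)^{2D}$, which proves the claim. □

**Lemma 3.3.** *Let $G$ be monotone on $\mathbb R^N$. There is a controlled $R$ such that $\|Pu\|\le R$ for every admissible $x$ with $\|H(x)\|\le1$.*

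**Proof.** Put $r=F(x)$ and consider the linear system

$$(I-P)(b+Ay-E\zeta-r)=0,\qquad y=(y_v,y_s)\in C,\quad\zeta\ge0.$$

By (3.1), it is solved by $(u,z)$. By (P2), it has a solution $(y,\zeta)$ of controlled norm. The vector $w=G(y)-E\zeta-r$ then has controlled norm and lies in $K^\perp$. Using $s^Tz\le\sqrt n$, we obtain

$$\begin{aligned}\rho(u,y)&=(z-\zeta)^T(s-y_s)-w^T(Pu-y)\\&\le s^Tz+\zeta^Ty_s+\|w\|(\|Pu\|+\|y\|)\le c(1+\|Pu\|).\end{aligned}$$

Comparison with Lemma 3.2 bounds $\|Pu\|$. □

**Lemma 3.4.** *Let $G$ be monotone on $\mathbb R^N$. If $\|Pu\|,\|Py\|\le R$, then*

$$\|P(u-y)\|^{D+1}\le c\,\rho(u,y).$$

**Proof.** We may assume that $u,y\in K^\perp$ and $h=u-y\ne0$. The polynomial

$$\phi(t)=\rho(y+th,y)=t\int_0^th^TM(y+t'h)h\,dt'$$

has degree at most $D+1$. It is nonnegative and nondecreasing for $t\ge0$. By Lemma 3.2, there is a controlled $R'\ge2R$ such that $\phi(R'/\|h\|)\ge1$. Since $R'/\|h\|\ge1$, (3.5) gives

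$$1\le(4R'/\|h\|)^{D+1}\phi(1).\qquad\square$$

## 4. Convergence results

The convergence proof uses polynomiality only through the following property.

**(A3)** If $d\in C$ and $d^TG$ is bounded above on $C$, then $d^TG$ is concave on $C$.

By Lemma 3.1(a), every polynomial map that is monotone on $C$ satisfies (A1) and (A3).

**Theorem 4.1.** *Let $G$ be polynomial and monotone on $C$ or, more generally, let it satisfy* (A1) *and* (A3). *Let $x_k=(u_k,z_k)$ be generated by the split CLIP method under* (A2), *from any interior starting point. Then exactly one of the following holds:*

(a) $H_k\to0$;

(b) *$\|u_k\|\to\infty$, and every accumulation point of $u_k/\|u_k\|$ is a certificate.*

*In particular,* (a) *holds whenever the infimum of $\|F\|$ over the admissible points is zero.*

**Proof.** A certificate keeps $\|F\|$ away from zero. So the two cases are exclusive, and the last assertion follows from the alternative.

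First let $m=0$, and suppose that (a) fails. Then $\|H_k\|$ decreases to a positive limit. By (2.2) and (2.5),

$$\psi(x_{k+1})\le\big(1-2\alpha(1-\bar\sigma)\lambda_k\big)\psi(x_k),$$

so $\sum_k\lambda_k<\infty$. Choose $j$ such that $\lambda_k<1$ for all $k\ge j$. Then

$$\theta=\prod_{k\ge j}(1-\lambda_k)\in(0,1).$$

By (2.4), $\|H_k\|\le(1+1/(\tau_2\gamma))s_k^Tz_k$. Hence, by (2.3), all products $(s_k)_i(z_k)_i$ are bounded away from zero. A bounded subsequence of $\{x_k\}$ would thus lie in a compact subset of $\{s>0,\ z>0\}$. By Lemma 2.1, this contradicts $\lambda_k\to0$. Therefore $\|x_k\|\to\infty$.

For $y\ge0$, substituting $G(s_k)=z_k+F_k$ into $\rho(s_k,y)\ge0$ gives

$$y^Tz_k+(G(y)-F_k)^T(s_k-y)\le s_k^Tz_k. \tag{4.1}$$

Both $F_k$ and $s_k^Tz_k$ are bounded. Taking $y=e$ shows that $\|z_k\|=O(1+\|s_k\|)$, so $\|s_k\|\to\infty$.

Let $d$ be an accumulation point of $s_k/\|s_k\|$. Take a subsequence along which this quotient tends to $d$ and $F_k$ tends to some vector $r$. Drop the nonnegative term $y^Tz_k$ from (4.1), divide by $\|s_k\|$ and pass to the limit. This gives

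$$d^TG(y)\le d^Tr\qquad\text{for all }y\ge0. \tag{4.2}$$

By (A3), $d^TG$ is concave. Hence, at *every* iteration,

$$d^TF_{k+1}\le d^TF_k+\lambda_kd^T\big(G'(s_k)\Delta s_k-\Delta z_k\big)=(1-\lambda_k)d^TF_k.$$

It follows that $d^Tr\le\theta\,d^TF_j$. Now (4.2) with $y=s_j$ yields

$$d^TF_j+d^Tz_j\le\theta\,d^TF_j.$$

Since $d^Tz_j>0$ and $\theta<1$, we have $d^TF_j<0$. Since $\theta>0$, we then have $d^Tr<0$. By (4.2), $d$ is a certificate, so (b) holds.

Now let $m>0$. The identity $\hat d^T\hat G(\hat s)=(T\hat d)^TG(T\hat s)$ shows that $\hat G$ inherits (A3). It also shows that $T$ maps certificates for $\hat G$ to certificates for $G$. If $\hat H_k\to0$, then (a) follows from (2.6). Otherwise $\|\hat s_k\|\to\infty$, and $T\hat d$ is a certificate, hence nonzero, for every accumulation point $\hat d$ of $\hat s_k/\|\hat s_k\|$. This gives (b). □

For linear and conic programs, the detection of infeasibility by infeasible interior point methods was studied by Todd [22].

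We next apply Theorem 4.1 to KKT systems. Let

$$G(v,s)=\Big(\Phi(v)+\sum_is_i\nabla g_i(v),\ -g(v)\Big),\qquad V=\{v:g(v)\le0\}, \tag{4.3}$$

where $\Phi$ is monotone and the $g_i$ are convex on $\mathbb R^m$. Then $G$ is monotone on $C$.

**Corollary 4.1.** *Under* (A2), *the split CLIP method applied to* (4.3) *gives $H_k\to0$ from every interior starting point in each of the following cases:*

(i) *$\Phi=\nabla f$, the functions $f,g_i$ are convex polynomials, and $\inf_Vf$ is finite;*

(ii) *$\Phi$ is of class $C^2$, the $g_i$ are of class $C^3$, and $V$ is nonempty and bounded.*

**Proof.** Let $d=(d_v,d_s)\in C$, and let $d^TG$ be bounded above on $C$. Letting $s_i\to\infty$ gives $d_v^T\nabla g_i\le0$ everywhere. So, for $v_0\in V$, the ray $v_0+td_v$, $t\ge0$, lies in $V$.

In case (i), (A3) holds by Lemma 3.1. If $d$ were a certificate, then taking $s=0$ would bound $d_v^T\nabla f$ above by a negative constant on this ray. Then $f$ would be unbounded below on $V$.

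In case (ii), we must have $d_v=0$. Thus $d^TG=-d_s^Tg$, which is concave and is nonnegative at $v_0$.

In both cases (A3) holds and no certificate exists, so Theorem 4.1 gives $H_k\to0$. □

Note that no constraint qualification is required.

## 5. Solvability and complexity results

Let $U$ be the set of vectors $u$ such that $(u,z)$ solves (1.1) for some $z$.

**Theorem 5.1.** *Let $G$ be polynomial and monotone on $\mathbb R^N$. The following are equivalent:*

(a) *the MCP has a solution;*

(b) *the MCP is feasible;*

(c) *the linear system*

$$(I-P)(b+Au-Ez)=0,\qquad u\in C,\quad z\ge0 \tag{5.1}$$

*has a solution;*

(d) *no certificate exists.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by (3.1).

Let $(u,z)$ solve (5.1). A certificate $d$ would belong to $K$, by Lemma 3.1(a). Then $d^TG(u)=d^T(b+Au)=d^TEz\ge0$, a contradiction. So (c) implies (d).

Assume (d). Theorem 4.1 provides admissible points $x_k$ with $H_k\to0$. By Lemma 3.3, we may pass to a subsequence along which $Pu_k$ tends to some $\bar u$. We may also assume that the set $\mathcal I=\{i:(s_k)_i\le(z_k)_i\}$ is constant. Then $(s_k)_i\to0$ for $i\in\mathcal I$, and $(z_k)_i\to0$ for $i\notin\mathcal I$.

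By (3.3), the points $x_k$ satisfy the linear system

$$Pu=\bar u,\qquad G(\bar u)+A(I-P)u=Ez,\qquad s,z\ge0,$$

$$s_i=0\ \ (i\in\mathcal I),\qquad z_i=0\ \ (i\notin\mathcal I)$$

with errors that tend to zero. By (P1), this system has a solution. By (3.3), that solution solves the MCP. □

**Theorem 5.2.** *Let $G$ be polynomial of degree at most $D$ and monotone on $\mathbb R^N$, and let $U\neq\emptyset$. Then $U$ is a polyhedron. There is a controlled constant $\Lambda$ such that $U$ contains a point of norm at most $\Lambda$, and*

$$\operatorname{dist}(u,U)\le\Lambda\|H(x)\|^{1/(D+1)} \tag{5.2}$$

*for every admissible $x$ with $\|H(x)\|\le1/\Lambda$.*

**Proof.** Two solutions satisfy $\rho(u,u')=-z^Ts'-s^Tz'\le0$. By Lemmas 3.3 and 3.4, $Pu$ therefore takes a single value $\bar u$ on $U$, and $\|\bar u\|\le R$. A vector $u\in C$ lies in $U$ exactly when $G(u)\in C^*$ and $u^TG(u)\le0$. By (3.3), $U$ is thus described by

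$$\begin{gathered}u\in C,\qquad Pu=\bar u,\qquad G(\bar u)+A(I-P)u\in C^*,\\ \bar u^TG(\bar u)+b^T(I-P)u\le0.\end{gathered} \tag{5.3}$$

The possibly irrational vector $\bar u$ enters only the right-hand side of this linear system, and that side has controlled norm. By (P2), $U$ contains a point of controlled norm.

Now let $x$ be admissible, with $\eta=\|H(x)\|\le1$ and $r=F(x)$. Let $u^*$ be the point of $U$ nearest to $u$, write $G(u^*)=Ez^*$, and put

$$\delta=\|u-u^*\|,\qquad\pi=\|Pu-\bar u\|.$$

We have

$$\rho(u,u^*)=(z-z^*)^T(s-s^*)+r^T(u-u^*)\le\eta(\sqrt n+\delta).$$

Lemmas 3.3 and 3.4 give

$$\pi\le2R,\qquad\pi^{D+1}\le c\,\eta(1+\delta). \tag{5.4}$$

Next we bound $r^Tu^*$, although $u^*$ may be large. A solution $d$ of the homogeneous system associated with (5.3) satisfies $d\in C\cap K$, $Ad\in C^*$ and $b^Td\le0$. By (3.1),

$$r^Td=b^Td-u^TAd-d^TEz\le0.$$

Hence (P3) gives $r^Tu^*\le c\eta$, and so

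$$u^TG(u)=s^Tz+r^Tu\le c\eta+\eta\delta.$$

On the ball of radius $R$, the functions $G(y)$ and $y^TG(y)$ have controlled Lipschitz constants. By (3.3), $u$ therefore violates (5.3) by at most $c(\pi+\eta+\eta\delta)$. By (P2), there is a controlled $c_2\ge1$ with

$$\delta\le c_2(\pi+\eta+\eta\delta).$$

If $\eta\le1/(2c_2)$, then

$$\delta\le2c_2(\pi+\eta)\le2c_2(2R+1).$$

Inserting the last bound into (5.4) gives $\pi\le c\eta^{1/(D+1)}$. Then $\delta\le2c_2(\pi+\eta)$ gives (5.2). □

For odd $D$ the exponent is sharp: take $m=0$, $n=1$, $G(s)=s^D$ and $z=s^D$. For $D=1$ it is the exponent of Mangasarian and Shiau [16].

Theorems 4.1, 5.1 and 5.2 together give the following result.

**Corollary 5.1.** *Let $G$ be polynomial and monotone on $\mathbb R^N$, and apply the split CLIP method under* (A2). *If the MCP is feasible, then $U\ne\emptyset$ and $\operatorname{dist}(u_k,U)\to0$. Otherwise, case* (b) *of Theorem* 4.1 *occurs.*

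We now turn to complexity in the Turing model. We use the following consequence of the ellipsoid method; see [7, Theorem 2.7], and [15] for an early version.

> Let $X\subset\mathbb R^N$ be a rational box, and let $G$ be monotone on $X$ and computable in polynomial time. Let $\Gamma$ bound $\|u\|$, $\|G(u)\|$ and the Lipschitz constant of $G$ on $X$. Given $\eta\in(0,1)$, one can compute a rational $u\in X$ with $G(u)^T(u-y)\le\eta$ for all $y\in X$, in time polynomial in the input size, $\log\Gamma$ and $\log(1/\eta)$.

This result needs a bounded domain and controls only a residual. Theorem 5.2 removes both limitations.

**Theorem 5.3.** *There is an algorithm whose input is a rational $\varepsilon\in(0,1)$ and an MCP with a rational polynomial map $G$, promised to be monotone on $\mathbb R^N$. It decides whether $U\ne\emptyset$ in time polynomial in $L$. If so, it computes a rational $u\in C$ with $\operatorname{dist}(u,U)\le\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.*

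**Proof.** Compute $\bar M$ and $P$, and test (5.1) by linear programming. By Theorem 5.1, this decides solvability.

Suppose that $U\neq\emptyset$. Theorem 5.2 remains true if $\Lambda$ is increased, so we may take $\Lambda=2^{q(L)}$ for a fixed polynomial $q$ with positive integer coefficients. Let $u^*\in U$ satisfy $\|u^*\|\le\Lambda$. Apply the quoted result with

$$X=C\cap[-2\Lambda,2\Lambda]^N,\qquad\eta=\frac{(\varepsilon/\Lambda)^{D+1}}{4N\Lambda}.$$

The bound $\Gamma$ is controlled, so the running time is as stated.

Let $u$ be the output. Monotonicity gives $G(u)^T(u-u^*)\ge G(u^*)^T(u-u^*)\ge0$. Therefore

$$G(u)^T(u^*-y)\le\eta\qquad\text{for all }y\in X.$$

Let $e_i$ be the $i$th unit vector. Taking $y=u^*+e_i$ gives $G_i(u)\ge-\eta$ for all $i$. Taking $y=u^*-e_i$ gives $G_i(u)\le\eta$ for $i\le m$.

Let $z$ be the positive part of the last $n$ components of $G(u)$, and put $x=(u,z)$. Every component of $F(x)$ is then at most $\eta$ in absolute value. Since $0\in X$, we also have $u^TG(u)\le\eta$, and thus

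$$s^Tz=u^TG(u)-u^TF(x)\le\eta+2N\Lambda\eta.$$

Hence $\|H(x)\|\le4N\Lambda\eta=(\varepsilon/\Lambda)^{D+1}$, and (5.2) gives $\operatorname{dist}(u,U)\le\varepsilon$. □

**Corollary 5.2.** *Let $\Phi$ be a rational polynomial map that is monotone on $\mathbb R^m$, and let $V=\{v:Bv\le\beta\}$ be a rational polyhedron. Consider the problem of finding $v\in V$ with $\Phi(v)^T(y-v)\ge0$ for all $y\in V$. Its solvability can be decided and, if it is solvable, a point within distance $\varepsilon$ of a solution can be computed. The time is polynomial in the input size, the degree and $\log(1/\varepsilon)$.*

**Proof.** By linear programming duality, the solutions are the $v$-components of the solutions of the MCP with

$$G(v,s)=(\Phi(v)+B^Ts,\ \beta-Bv).$$

This map is monotone on the whole space, so Theorem 5.3 applies. □

The choice $\Phi=\nabla f$ gives the minimizers of a convex polynomial $f$ over $V$. The choice $\Phi=(\nabla_{v_1}f,-\nabla_{v_2}f)$ gives the saddle points of a convex–concave polynomial $f(v_1,v_2)$ over a product of polyhedra.

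## 6. Examples

The first two examples show that both types of failure described in [3] can occur on monotone problems outside the scope of Theorem 4.1.

**Example 1** (free variables that are not split). Let $m=2$, $n=0$ and

$$G(v)=(v_1^3+1,\ v_1^2+v_2).$$

Since $M_{22}=1$ and $\det M=2v_1^2$, this map is monotone on $\mathbb R^2$. Its only zero is $(-1,-1)$. Consider Newton's method with *any* steplengths in $(0,1]$ that do not increase $\psi$.

Suppose that $0<v_1<10^{-2}$ and $5\le G_2\le7$, so that $\psi<51$. A step of length $\lambda$ decreases $v_1$ by $t=\lambda G_1/(3v_1^2)$. The new residuals are

$$G_1^+=(1-\lambda)G_1+3v_1t^2-t^3,\qquad G_2^+=(1-\lambda)G_2+t^2.$$

From $t^2\le G_2^+\le\sqrt{51}$ we get $tG_1<3$. Since $\psi$ does not increase,

$$0\ge G^T(G^+-G)\ge-\lambda\psi+t^2(G_2-tG_1)\ge-153v_1^2t+2t^2.$$

Hence $t\le77v_1^2<v_1$, and $|G_2^+-G_2|\le7\lambda+t^2\le t$.

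Now start in the open set where $0<v_1<10^{-2}$ and $5.5<G_2<6.5$. By induction, $v_1$ stays positive and the total variation of $G_2$ is below $10^{-2}$. So the iterates converge to a point with $G_2\ge5$, and $\sum_k\lambda_k<\infty$.

With Armijo backtracking the limit must be singular, for otherwise the steplengths would be bounded away from zero. At that point $v_1=0$ and $\nabla\psi=(0,2G_2)\ne0$, so it is a singular nonstationary point. In contrast, by Corollary 5.1, the split CLIP method gives $v_k\to(-1,-1)$ from every interior starting point.

**Example 2** (a map that is not polynomial). Fix $\alpha,\gamma,\chi$ and $\sigma_k\equiv\sigma\in(0,1)$, and let $m=0$, $n=2$. We construct a $C^\infty$ function $f$ with positive definite Hessian and $\nabla f(0)>0$, together with a CLIP sequence for $G=\nabla f$ such that $\|F_k\|\ge1$ for all $k$. The problem is strictly feasible, its only solution is $s=0$, and all its interior Newton matrices are invertible. As in [11,17], we choose the iterates first and adjust the Hessians afterwards.

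Put $\omega=\gamma/(2-\gamma)$ and $\kappa=\sqrt\omega$. Define the orthogonal vectors $a=(1,-\kappa)$ and $h=2(\kappa,1)$, and let

$$f_0(s)=\frac{5}{2\kappa^2}(a^Ts)^2+h^Ts+\exp(-s_2).$$

This function has a positive definite Hessian and $\nabla f_0(0)>0$. Write $w_i=s_iz_i$. We shall have $\tau_1=1$, so (2.3) means that $w_1\ge\omega w_2$ and $w_2\ge\omega w_1$.

*Steps.* Given a displacement $\delta$ of $s$ and a steplength $\lambda$, put

$$\xi_i=\delta_i/s_i,\qquad q_i=\mu/w_i-1,\qquad\delta'_i=z_i(\lambda q_i-\xi_i).$$

Then $(\delta,\delta')/\lambda$ satisfies the second equation of (2.1). It satisfies the first if $\nabla^2f(s)\delta=\delta'-\lambda F$. A symmetric positive definite matrix with this property exists whenever

$$\delta^T(\delta'-\lambda F)>0. \tag{6.1}$$

At the fraction $\theta$ of the step, the products are

$$w_i(\theta)=w_i(1+\theta\xi_i)\big(1+\theta(\lambda q_i-\xi_i)\big). \tag{6.2}$$

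*The sequence.* For $j\ge J$ put

$$t_j=(-1)^j(1+\beta/j),\qquad s^j=\big(\kappa(\lfloor j/2\rfloor+t_j),\ \lfloor j/2\rfloor\big).$$

We choose $\beta$ large, then $\eta\in(0,1)$ small, and finally $J$ large. Once $J$ is large enough, the implied constants below depend only on $\gamma$ and $\sigma$.

Up to $O(\beta/j)$, the displacement $\delta=s^{j+1}-s^j$ is $(3\kappa,1)$ for odd $j$ and $(-2\kappa,0)$ for even $j$. Hence $\xi_i=O(1/j)$, and $\xi_1^2-\xi_2^2$ is positive and of exact order $j^{-2}$.

Suppose that the products at $s^j$ are $\eta_j(\omega,1)$, with $\eta_J=\eta$. Then $q_1>q_2$ are constants. Choose

$$\lambda=\frac{\xi_1^2-\xi_2^2}{q_1(1+\xi_1)-q_2(1+\xi_2)},$$

which is positive and of exact order $j^{-2}$. By (6.2),

$$w_1(\theta)/w_1-w_2(\theta)/w_2=\lambda(q_1-q_2)\,\theta(1-\theta).$$

So the new products are $\eta_{j+1}(\omega,1)$, with $\eta_{j+1}/\eta_j=1+O(j^{-2})$. In particular, all $\eta_j$ lie in $[\eta/2,2\eta]$. Moreover, (2.3) holds for $0\le\theta\le1$ and fails for $\theta>1$. Thus $\lambda$ is exactly the first trial steplength of the CLIP method.

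With $G=\nabla f_0$, the residual at $s^j$ is

$$F=(5t_j/\kappa)a+h-z^j+O(\exp(-j/2)).$$

It is bounded and has norm at least $1$. Also,

$$F^T\delta\le-10+2(3\kappa^2+1)+o(1)\le-1,\qquad\delta^T\delta'=O(\eta/j^2).$$

So (6.1) holds when $\eta$ is small.

Next, $a^Tz^j$, $z^{j+1}-z^j$ and $\eta_{j+1}-\eta_j$ are $O(j^{-2})$, while $t_j^2-t_{j+1}^2\ge\beta/j^2$. Since $a^Th=0$, the step decreases $\psi$ by at least $(25\beta-O(1))/j^2$. For large $\beta$ this exceeds $\lambda\psi$, so (2.2) holds by (2.5).

*The first step.* By continuity, there is $\xi\in(-1,\sigma-1)$ with $(1+\xi)(\sigma-\xi)=\omega\sigma$. Start at $s_0=(s^J_1/(1+\xi),\ s^J_2)$, with both products equal to $\eta/\sigma$. Then $\tau_1=1$.

The step with $\lambda=1$, $\xi_1=\xi$ and $\xi_2=0$ reaches $s^J$ with products $\eta(\omega,1)$. Along it, $w_1(\theta)\le w_2(\theta)$, and $w_1(\theta)-\omega w_2(\theta)$ is concave and nonnegative at both ends. Hence $\lambda_{0,1}=1$.

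Here $\|F_0\|$ has exact order $J$, the quantity $-F_0^T\delta$ is positive of exact order $J^2$, and $\delta^T\delta'=O(1)$. So (6.1) and (2.2) hold for large $J$. Finally, $\tau_2=O(\eta/J)$, so (2.4) holds at all the iterates.

*The function.* At each iterate $\tilde s$, let $Q$ be a positive definite matrix provided by (6.1). With $y=s-\tilde s$, add to $f_0$ the function

$$\tfrac12\,y^T\big(Q-\nabla^2f_0(\tilde s)\big)y\ \vartheta\big(\log\|y\|/\log\epsilon\big).$$

Here $\vartheta:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. This changes $f_0$ only where $\|y\|<\epsilon$. It preserves the gradient at $\tilde s$ and makes the Hessian there equal to $Q$.

On that ball, the new Hessian is a convex combination of $Q$ and $\nabla^2f_0(\tilde s)$, up to an error that tends to zero uniformly with $\epsilon$. For each iterate, choose $\epsilon$ so small that the Hessian stays positive definite and the balls are disjoint and avoid the origin. The resulting function $f$ has all the stated properties.

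**Example 3** (maps that are monotone only on $C$). Theorem 4.1 covers polynomial maps of this kind, but the results of Section 5 do not extend to them.

Megiddo's map [18],

$$G(s)=\big(2s_2(s_1-1)+1,\ -(s_1-1)^2\big),$$

is monotone on $\mathbb R^2_+$. Its feasible points have $s_1=1$ and $G_1=1$, so none of them is a solution.

Next take (4.3) with $\Phi=0$. With Khachiyan's constraints $v_1\ge2$, $v_{i+1}\ge v_i^2$ (see [21]), every solution has $v_m\ge2^{2^{m-1}}$. So there is no singly exponential bound on the solutions.

Finally, with $\Phi=0$ and the well-known chain $v_1^2\le0$, $v_{i+1}^2\le v_i$, every solution has $v=0$. Yet the point $v_i=\eta^{2^{-i}}$, $s=z=0$, has residual $\eta$. So no error bound with an exponent independent of the dimension is possible in this larger class.

## References

[1] A.A. Ahmadi, A. Chaudhry, J. Zhang, Higher-order Newton methods with polynomial work per iteration, Adv. Math. 452 (2024) 109808.

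[2] E.D. Andersen, Y. Ye, On a homogeneous algorithm for the monotone complementarity problem, Math. Programming 84 (1999) 375–399.

[3] S. Bellavia, B. Morini, Global convergence enhancement of classical linesearch interior point methods for MCPs, J. Comput. Appl. Math. 151 (2003) 171–199.

[4] E.G. Belousov, D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002) 37–48.

[5] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Programming 99 (2004) 127–148.

[6] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[7] C. Daskalakis, G. Farina, B.H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863, 2026.

[8] A.S. El-Bakry, R.A. Tapia, T. Tsuchiya, Y. Zhang, On the formulation and theory of the Newton interior-point method for nonlinear programming, J. Optim. Theory Appl. 89 (1996) 507–541.

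[9] M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267, 2016.

[10] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[11] F. Jarre, Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Programming 158 (2016) 23–34.

[12] M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Math. Programming 44 (1989) 1–26.

[13] M. Kojima, T. Noma, A. Yoshise, Global convergence in infeasible-interior-point algorithms, Math. Programming 65 (1994) 43–72.

[14] G. Li, B.S. Mordukhovich, T.S. Pham, New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors, Math. Programming 153 (2015) 333–362.

[15] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, Math. Oper. Res. 10 (1985) 515–522.

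[16] O.L. Mangasarian, T.-H. Shiau, Error bounds for monotone linear complementarity problems, Math. Programming 36 (1986) 81–89.

[17] W.F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Programming 112 (2008) 327–334.

[18] N. Megiddo, A monotone complementarity problem with feasible solutions but no complementary solutions, Math. Programming 12 (1977) 131–132.

[19] T.J. Rivlin, Chebyshev Polynomials, second ed., Wiley, New York, 1990.

[20] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[21] L. Slot, D. Steurer, M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440, 2025.

[22] M.J. Todd, Detecting infeasibility in infeasible-interior-point methods for optimization, Technical report, Cornell University, 2003.

[23] A. Wächter, L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Programming 88 (2000) 565–574.

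[24] S.J. Wright, D. Ralph, A superlinear infeasible-interior-point algorithm for monotone complementarity problems, Math. Oper. Res. 21 (1996) 815–838.
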